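\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{dfn}{Definition}
\newtheorem{thrm}[dfn]{Theorem}
\newtheorem{prp}[dfn]{Proposition}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{conjec}[dfn]{Conjecture}

\title{The Probability of Degeneracy in Overfactored Tensor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting a low-rank tensor by least squares, or training a bilinear network with one hidden layer, is a problem that may have no solution. The loss then approaches its infimum only along diverging parameters. This degeneracy has been reported for four decades, often when more components are fitted than the data contain. It is known to occur on sets of positive volume, but its probability for a large noisy tensor of low rank has remained unknown.

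We determine this probability for $N_1\times N_2\times p$ tensors with $p$ fixed and $N_1,N_2$ large, under Gaussian noise whose covariance across the $p$ slices has a simple largest eigenvalue. The signal may have correlated factors, and any signal-to-noise ratio above a constant. With $k$ superfluous components, the probability that an optimum exists tends to a limit that does not depend on the signal and lies strictly between $0$ and $1$ for $k\ge2$. The limit is $2^{-k(k-1)/4}$ for two slices, and $1/\sqrt2$ for $k=2$ and any number of slices. In particular, a two-output bilinear network with five spare neurons has no empirical risk minimizer about $97\%$ of the time, however large the sample. The proof reduces the fit to the spectral edge of one contraction of the noise.
\end{abstract}

\section{Introduction}

Many learning procedures are defined as minimizers of a loss, and their analysis takes for granted that a minimizer exists. For the canonical polyadic (CP) model
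\begin{equation}\label{cp}
 T=\sum_{j=1}^R u_j\otimes v_j\otimes c_j ,
\end{equation}
this can fail, because the tensors of rank at most $R$ do not form a closed set. When it fails, every minimizing sequence contains rank-one terms that grow without bound and nearly cancel, so the fitted components cannot be interpreted. The same difficulty affects the network
\begin{equation}\label{net}
 (\xi,\xi')\longmapsto\sum_{j=1}^R c_j\,\ip{u_j}{\xi}\ip{v_j}{\xi'}\in\R^p,
\end{equation}
whose weights enter only through \eqref{cp}.

In practice the rank is unknown, and it is tempting to take $R$ larger than necessary. This is called overfactoring in data analysis and overparameterization in machine learning. We compute its effect on the existence of the optimum when the third mode is short, as it is for a network with few outputs or a matrix measured under a few conditions.

\paragraph{Existence of the least-squares fit.}
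Let $Y=X+W$, where $X$ has rank $r$ and $W$ is noise, and fit $R=r+k$ components. Two questions arise.
\begin{enumerate}
\item (\emph{Frequency}) What is the probability that $Y$ has a best rank-$R$ approximation?
\item (\emph{Persistence}) Does this probability tend to one when the dimensions and the signal-to-noise ratio grow?
\end{enumerate}
For a generic covariance of the noise across slices, we answer the first question in the large-dimensional limit. The answer to the second is negative as soon as $k\ge2$.

\paragraph{Related work.}
Kruskal, Harshman and Lundy (1989) traced diverging components to an unattained infimum. De Silva and Lim (2008) proved that this happens on sets of positive volume. Over the complex numbers it happens only on a null set (Qi, Micha{\l}ek and Lim, 2020).

The closest results concern two slices. Stegeman (2006, 2008) related degeneracy to nonreal eigenvalues of a matrix pencil, and studied for which sizes and ranks it has positive volume. Bergqvist and Forrester (2011) computed the probability that a Gaussian $n\times n\times2$ tensor has rank $n$. Together these works answer the first question when the fitted rank equals the dimension, where an optimum, if there is one, interpolates the data. In the other direction, Evert and De Lathauwer (2022) guarantee existence in an explicit Euclidean ball around a low-rank tensor. Their guarantee is for a fit at the true rank.

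For neural networks, non-closedness and nonexistence of optima were established by Petersen, Raslan and Voigtlaender (2021), Lim, Micha{\l}ek and Qi (2022), and Le, Riccietti and Gribonval (2023). Martinelli et al.\ (2025) found that training frequently follows channels along which weights diverge. These works do not give the probability of nonexistence in a statistical model.

Large-dimensional analyses have mostly addressed problems in which existence is automatic, namely rank one (Goulart, Couillet and Comon, 2022; Seddik, Guillaud and Couillet, 2024) and low multilinear rank (Lebeau, Chatelain and Couillet, 2025). Qi and Decurninge (2025) study critical points at higher CP rank. We use a technique of Goulart et al., which measures the response of an optimizer to the noise through the resolvent of a contraction. In their setting the resolvent is evaluated away from the spectrum, whereas we need it at the edge.

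\paragraph{Summary of contributions.}
We show that the $k$ superfluous components all align with the noisiest direction of the third mode. They occupy the top $k$ singular vectors of the contraction of the noise along that direction. At this order they form a single matrix of rank $k$, whose splitting into rank-one terms is undetermined. The splitting is decided by fluctuations of order $N^{-1/2}$ in the other slices, and we prove that these solve an explicit approximation problem for $p-1$ Gaussian matrices of size $k\times k$. With high probability, the large problem has an optimum exactly when the small one does. We then solve the small problem for $p=2$ and for $k=2$.

\section{Preliminaries and main results}

\subsection{Slices, contractions and rank}

Let $p=q+1\ge2$. We write $T\in\R^{N_1\times N_2\times p}$ as the tuple $(T_0,\dots,T_q)$ of its slices. Its contraction with $b\in\R^p$ is $T\cdot b=\sum_l b_lT_l$. Products $ATB^\T$ act slice by slice, and $A\otimes e_0=(A,0,\dots,0)$. The Euclidean norm of any array is $|\cdot|$, and $\|\cdot\|$ is the operator norm. A \emph{frame} is a matrix with $k$ orthonormal columns.

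Let $\cS_R$ be the set of real tensors of rank at most $R$. Let $\cD$ be the set of tuples $E=(E_1,\dots,E_q)$ of $k\times k$ matrices that are jointly diagonalizable over $\R$. A bar denotes closure. Writing a decomposition as $T_l=A\diag(\cdot)B^\T$ gives the classical fact that, for invertible $\Theta_0$,
\begin{equation}\label{rankD}
 (\Theta_0,\Theta_0E_1,\dots,\Theta_0E_q)\in\cS_k\iff E\in\cD ,
\end{equation}
and likewise for $\bar\cS_k$ and $\bar\cD$. Multiplication by injective matrices in the first two modes preserves both properties.

\subsection{The observation model}\label{sec:model}

The integers $p\ge2$, $r\ge0$ and $k\ge1$ are fixed, and $R=r+k$. Put $N=(\sqrt{N_1}+\sqrt{N_2})^2$. We let $N\to\infty$ with $\sqrt{N_s/N}\to m_s\in(0,1)$, so that $m_1+m_2=1$.

The fibers $W_{ij\cdot}\in\R^p$ of the noise are independent with law $\mathcal N(0,\Sigma/N)$. The matrix $\Sigma$ is positive definite and \emph{its largest eigenvalue is simple}. After a rotation of the third mode and a rescaling,
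\[
 \Sigma=\diag(\tau_0^2,\dots,\tau_q^2),\qquad \tau_0=1,\qquad 0<\tau_1,\dots,\tau_q<1 .
\]
The signal is
\begin{equation}\label{signal}
 X=\lambda\sum_{i=1}^r x_i\otimes y_i\otimes a_i .
\end{equation}
The Gram matrices of $(x_i)$ and of $(y_i)$ are fixed and invertible, but otherwise arbitrary. The vectors $a_i$ are fixed, and $e_0,a_1,\dots,a_r$ are pairwise linearly independent. Since $\|W_0\|\to1$, the number $\lambda=\lambda_N$ is the signal-to-noise ratio.

To cover regression as well, we minimize
\begin{equation}\label{LS}
 |J(T-X)-W|^2\qquad\text{over }T\in\cS_R ,
\end{equation}
where $J$ is a symmetric operator, independent of $W$, with $\|J-I\|=o_P(1/N)$. For $J=I$ this is the best rank-$R$ approximation of $Y=X+W$.

Throughout, constants $c,C>0$ may depend on the fixed data above, but not on $N$ or $\lambda$. The symbols $O_P$ and $o_P$ have their usual meaning, and ``with high probability'' means with probability tending to one.

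\subsection{A small random approximation problem}

Let $K_1,\dots,K_q$ be independent $k\times k$ matrices with independent standard Gaussian entries, and set
\begin{equation}\label{f}
 f(E)=\sum_{l=1}^q\Big(2\tau_l\ip{K_l}{E_l}-(1-\tau_l^2)|E_l|^2\Big).
\end{equation}
Rescaling the matrices $E_l$ preserves $\cD$. Hence maximizing $f$ over $\bar\cD$ amounts to finding the point of $\bar\cD$ nearest to the tuple
\begin{equation}\label{tuple}
 \big(w_1K_1,\dots,w_qK_q\big),\qquad w_l=\tau_l/\sqrt{1-\tau_l^2}.
\end{equation}
Almost every point has a unique nearest point in a given closed set. So $f$ almost surely has a unique maximizer $E^\star\in\bar\cD$.

\begin{dfn}
We write $\pi_k(\tau)=\mathbb P\{E^\star\in\cD\}$.
\end{dfn}

\subsection{Main results}

\subsubsection{The limiting probability of existence}

\begin{thrm}\label{thm:main}
There is a constant $\lambda_0$ such that, for every sequence $\lambda_N\ge\lambda_0$, bounded or not,
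\[
 \mathbb P\{\text{the infimum in \eqref{LS} is attained}\}\longrightarrow\pi_k(\tau).
\]
\end{thrm}

The limit does not depend on the rank, the strength or the correlations of the signal, nor on the ratio $N_1/N_2$.

\subsubsection{Explicit values and bilinear networks}

\begin{prp}\label{prp:values}
\begin{enumerate}
\item[(a)] If $p=2$, then $\pi_k(\tau)=2^{-k(k-1)/4}$ for all $k$ and $\tau$.
\item[(b)] If $k=2$, then $\pi_k(\tau)=1/\sqrt2$ for all $p$ and $\tau$.
\item[(c)] In general, $\pi_1(\tau)=1$, and $0<\pi_k(\tau)<1$ for $k\ge2$.
\end{enumerate}
\end{prp}

For two slices and $k=1,\dots,6$, the optimum thus exists with limiting probability $1$, $0.71$, $0.35$, $0.125$, $0.031$ and $0.006$.

\begin{cor}\label{cor:net}
Draw $n$ independent pairs $(\xi,\xi')$ of independent standard Gaussian vectors in $\R^{N_1}\times\R^{N_2}$. Label them by the network \eqref{net} with the $r$ neurons $(x_i,y_i,a_i)$ of \eqref{signal}, and add independent $\mathcal N(0,\Sigma)$ noise. If $n/N^6\to\infty$, then the probability that the empirical squared loss has a minimizer among networks of width $r+k$ tends to $\pi_k(\tau)$.
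\end{cor}

We have not optimized the exponent. The point is that additional data do not restore the minimizer.

\section{Least-squares fitting at the edge of the spectrum}\label{sec:edge}

By rotational invariance, we take $X$ to be supported on the first $r$ rows and columns. Its upper left block $X^\circ$ is then $\lambda$ times a fixed tensor. Write
\[
 W_l=\tau_l\begin{pmatrix}*&g_{2,l}^\T\\ g_{1,l}&G_l\end{pmatrix},\qquad g_s=[g_{s,0},\dots,g_{s,q}] .
\]
Here $G_l$ has size $n_1\times n_2$, with $n_s=N_s-r$, and all entries of the displayed matrix are independent $\mathcal N(0,1/N)$. We work on the event, of high probability, that all these blocks have norm at most $2$.

\subsection{The dominant contraction and its response}

Let $s_1\ge s_2\ge\cdots$ be the singular values of $G_0$, the main block of the contraction $W\cdot e_0$. Let the frames $U_\circ,V_\circ$ hold its top $k$ singular vectors. We realize the matrices in \eqref{f} as
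\[
 K_l=\sqrt N\,U_\circ^\T G_lV_\circ,\qquad l=1,\dots,q ,
\]
which have the required law for every $N$. For frames $U\in\R^{n_1\times k}$ and $V\in\R^{n_2\times k}$, put $Z=\binom UV$ and
\begin{align*}
 L(U,V)&=2\sum_{j\le k}s_j-2\tr U^\T G_0V\ \ge0,\\
 Q(U,V)&=\sum_{l=1}^q|U^\T G_lV|^2+\frac{|U^\T g_1|^2}{m_1}+\frac{|V^\T g_2|^2}{m_2}.
\end{align*}
Thus $L$ measures what a pair of frames loses on the dominant contraction, and $Q$ what it gains on the rest of the noise. The next two lemmas say that the exchange rate between them is one. Since the other slices are weighted by $\tau_l^2<1$, moving far from $(U_\circ,V_\circ)$ does not pay.

\begin{lem}\label{lem:global}
Uniformly over frames, $|U^\T G_0V|^2+Q(U,V)\le k+o_P(1)$.
\end{lem}

The signal will act on the superfluous components through vectors of the following kind.

\begin{dfn}[Diffuse vector]
A vector in $\R^{n_1}$ or $\R^{n_2}$ is \emph{diffuse} if it has the form $\sum_{w,g}c_{w,g}\,wg$ with $|c_{w,g}|\le C(4p)^{-|w|}$. Here $g$ ranges over the columns of $g_1$ and $g_2$, and $w$ over the alternating products of $|w|\ge0$ matrices $G_l,G_{l'}^\T$. The coefficients may depend on all the data. We pad such vectors with zeros to view them in $\R^{n_1+n_2}$.
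\end{dfn}

\begin{lem}\label{lem:edge}
\begin{enumerate}
\item[(a)] For each $\eta>0$ there is $\epsilon_0>0$ such that, uniformly over frames with $L\le\epsilon_0$ and over diffuse $h$,
\[
 Q\le(1+\eta)L+O_P(1/N),\qquad |Z^\T h|^2\le CL+O_P(1/N).
\]
\item[(b)] Let $U,V$ be random frames with $L=O_P(1/N)$. After multiplying both on the right by the same orthogonal matrix, $Z=\binom{U_\circ}{V_\circ}+o_P(1)$. With this choice put $D_l=\sqrt N\,U^\T G_lV-K_l$. For any random tuple $D'=O_P(1)$, there are frames $U',V'$ with $Z'=Z+o_P(1)$ such that
\begin{gather*}
 \sqrt N\,U'^\T G_lV'=K_l+D_l'+o_P(1),\qquad
 NL(U',V')\le NL(U,V)-|D|^2+|D'|^2+o_P(1),\\
 Z'^\T h=Z^\T h+o_P(N^{-1/2})\quad\text{uniformly over diffuse }h .
\end{gather*}
\end{enumerate}
\end{lem}

Part (b) explains the form of $f$. On the scale $1/N$, fitting $E_l/\sqrt N$ to slice $l$ earns $2\tau_l\ip{K_l+D_l}{E_l}-|E_l|^2$, while the displacement $D_l$ costs $|D_l|^2$. The best displacement is $D_l=\tau_lE_l$, which gives \eqref{f}. Both lemmas are proved in Appendix~\ref{app:edge}.

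\subsection{Removing the signal}

The next lemma, proved in Appendix~\ref{app:signal}, describes the residual of the fit at the true rank. Superscripts refer to the blocks above.

\begin{lem}\label{lem:signal}
If $\lambda$ exceeds a constant, then with high probability $Y$ has a best rank-$r$ approximation $\hat X$, with $|\hat X-X|\le C$. After orthogonal changes of basis in the first two modes, $\hat X$ is supported on its upper left block $\hat X^\circ$, with $|\hat X^\circ-X^\circ|\le C$, and $\Gamma=Y-\hat X$ has the following properties.
\begin{enumerate}
\item[(a)] $|\Gamma^{11}|\le C/\lambda+o_P(1)$, and $\Gamma^{22}_l=\tau_lG_l+\lambda^{-1}\sum hh'^\T$.
\item[(b)] The columns of $\Gamma^{21}_l$ are diffuse, and $|U^\T\Gamma^{21}|\le|U^\T g_1|+\lambda^{-1}\sum|U^\T h|$ for all $U$. The same holds for $(\Gamma^{12})^\T$ and $g_2$.
\item[(c)] $\Gamma$ is orthogonal to the tangent space $\cT$ of $\cS_r$ at $\hat X$. This space is the sum of a subspace of the upper left block and of the tensors
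$\left(\begin{smallmatrix}0&\hat X^\circ B^\T\\ A\hat X^\circ&0\end{smallmatrix}\right)$.
\item[(d)] If $X'\in\cS_r$ and $|X'-\hat X|\le1$, then $X'-\hat X=\delta+\delta'$ with $\delta\in\cT$ and $|\delta'|\le C|\delta|^2/\lambda$.
\end{enumerate}
The sums in (a) and (b) run over boundedly many diffuse vectors.
\end{lem}

\subsection{Discussion}

The theorem keeps $k$ and $p$ fixed and does not cover signals with $0<\lambda<\lambda_0$. We have no closed form for $\pi_k(\tau)$ when both $p\ge3$ and $k\ge3$.

The assumption on $\Sigma$ holds for almost every covariance, and an arbitrarily small fixed gap between its two largest eigenvalues is enough. It does exclude white noise. In that case all contractions $W\cdot b$ with $|b|=1$ have the same spectral edge, and nothing pushes the superfluous components towards a common direction. This suggests the following statement, which we do not prove.

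\begin{conjec}
If $\Sigma=I$, the probability in Theorem~\ref{thm:main} tends to one for every fixed $k$.
\end{conjec}

If so, whitening the third mode would remove the degeneracy, which a stronger signal does not.

\section{Proof of the main results}

\paragraph{Notational conventions:}
We write $\epsilon$ for any quantity bounded by $C\lambda^{-1/2}+o_P(1)$, and choose $\lambda_0$ so that the finitely many such quantities below are small. If $r=0$, read $\hat X=0$ and $1/\lambda=0$. We use the bases of Lemma~\ref{lem:signal} and set
\[
 \kappa^2=\max\{\tau_1^2,\dots,\tau_q^2,m_1,m_2\}<1,\qquad \gamma=2\sum_{j\le k}s_j-k=k+o_P(1),
\]
\[
 F(T)=|Y-\hat X|^2-|Y-T|^2=2\ip{\Gamma}{T-\hat X}-|T-\hat X|^2 .
\]
The slices of $\Gamma$ have bounded operator norm. Every tensor $\Delta$ paired with $\Gamma$ below has slices of bounded rank, so $|\ip\Gamma\Delta|\le C|\Delta|$.

\subsection{Coarse localization}

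Given $J$, the tensor $(J-I)W$ is Gaussian with covariance at most $\|J-I\|^2/N$. By a net argument its slices have norm $o_P(1/N)$. Hence, uniformly over $\Delta$ with slices of bounded rank,
\begin{equation}\label{Jerr}
 \big||J\Delta-W|^2-|\Delta-W|^2\big|\le o_P(1/N)\,(|\Delta|+|\Delta|^2).
\end{equation}
Let $T$ minimize \eqref{LS} over the closed set $\bar\cS_R$, chosen in $\cS_R$ whenever possible. We must find the probability that $T\in\cS_R$. Comparison with $X$ gives $|T-X|\le C$. By \eqref{Jerr},
\begin{equation}\label{nearopt}
 F(T)\ge F(T')-o_P(1/N)\qquad\text{whenever }T'\in\bar\cS_R,\ |T'-X|=O_P(1).
\end{equation}
Take $T'=\hat X+U_\circ V_\circ^\T\otimes e_0$, with the second term in the lower right block. Lemmas~\ref{lem:signal}(a) and~\ref{lem:edge}(a) give
\begin{equation}\label{lower}
 F(T)\ge\gamma-O_P(1/N).
\end{equation}

The columns of all slices of $T$ lie in a common space $\mathcal C$ of dimension $R$. Each unit vector of $\R^r$ is a combination of columns of $\hat X$ with coefficients $O(1/\lambda)$, so it lies within $C/\lambda$ of $\mathcal C$. Therefore $\mathcal C\cap(\R^r)^\perp$ has dimension $k$. Let the frame $U$ span it. Its orthogonal complement in $\mathcal C$ is the graph of a map $A_1$ on $\R^r$, with $\|A_1\|\le C/\lambda$ and with range orthogonal to $\R^r$ and to $U$. Define $V$ and $A_2$ in the same way from the rows, and extend $A_1,A_2$ by zero.

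Let a tilde denote orthogonal projection onto the tensors with columns in $\R^r\oplus\operatorname{span}U$ and rows in $\R^r\oplus\operatorname{span}V$. Then $T=(I+A_1)\tilde T(I+A_2)^\T$, and so
\[
 T-\hat X=(\tilde T-\hat X)+\Delta_\cT+O(1/\lambda),\qquad \Delta_\cT=A_1\hat X+\hat XA_2^\T\in\cT .
\]
The first two terms are orthogonal. By Lemma~\ref{lem:signal}(c),
\[
 F(T)=|\tilde\Gamma|^2-|\tilde T-\hat X-\tilde\Gamma|^2-|\Delta_\cT|^2+O(1/\lambda).
\]
Lemmas~\ref{lem:signal}(a,b) and~\ref{lem:global} give
\[
 |\tilde\Gamma|^2\le|U^\T G_0V|^2+\kappa^2Q+\epsilon^2\le k-(1-\kappa^2)Q+\epsilon^2 .
\]
In view of \eqref{lower}, the quantities $Q$, $|\tilde T-\hat X-\tilde\Gamma|^2$, $|\Delta_\cT|^2$ and $k-|U^\T G_0V|^2$ are all at most $\epsilon^2$. Since $\|G_0\|\to1$, all singular values of $U^\T G_0V$ are within $\epsilon$ of $1$. After a rotation of $V$,
\begin{equation}\label{coarse}
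 |T-\hat X-UV^\T\otimes e_0|\le\epsilon,\qquad L(U,V)\le\epsilon .
\end{equation}

\subsection{Splitting off the superfluous components}\label{sec:split}

We use the pencil method for CP decomposition (Leurgans, Ross and Abel, 1993). Fix $b,b'\in\R^p$ such that the $r+1$ ratios $\ip{b'}{a}/\ip ba$, for $a\in\{e_0,a_1,\dots,a_r\}$, are finite and distinct. View $\tilde T$ as an $R\times R\times p$ tensor.

The matrix $(\tilde T\cdot b)^{-1}(\tilde T\cdot b')$ does not change when the first $r$ rows of $\tilde T$ are divided by $\lambda$. By \eqref{coarse}, the rescaled tensor is within $\epsilon$ of the fixed block diagonal tensor $(X^\circ/\lambda)\oplus(I_k\otimes e_0)$. So this matrix has $r$ simple eigenvalues and a separate cluster of $k$ eigenvalues. The spectral projector $P$ of the cluster is within $\epsilon$ of $\diag(0,I_k)$. Rescaling columns instead, the same holds for the corresponding projector $P'$ of $(\tilde T\cdot b')(\tilde T\cdot b)^{-1}$.

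If $\tilde T=\sum_{j\le R}u_j\otimes v_j\otimes c_j$, the eigenvalues are the ratios $\ip{b'}{c_j}/\ip b{c_j}$. Then $\tilde TP=P'\tilde T$ is the sum of the $k$ terms in the cluster, and each other spectral projector extracts one term. Passing to the limit, for our $\tilde T\in\bar\cS_R$ we get
\[
 \tilde TP=P'\tilde T\in\bar\cS_k,\qquad \tilde T-\tilde TP\in\cS_r,\qquad \tilde T\in\cS_R\iff\tilde TP\in\cS_k .
\]
The last $k$ rows of $\tilde TP$ are within $\epsilon$ of $(0,I_k)\otimes e_0$. Its columns lie in the range of $P'$, so its first $r$ rows have norm at most $\epsilon$.

Now apply $I+A_1$ and $I+A_2$. We can write
\begin{equation}\label{param}
 T=X'+\binom\alpha U\,\Theta\,\binom\beta V^{\!\T},\qquad X'\in\cS_r ,
\end{equation}
with new frames $U,V$ within $\epsilon$ of the previous ones, with $\alpha,\beta\in\R^{r\times k}$, and with a core $\Theta\in\R^{k\times k\times p}$. By a polar decomposition we make $\Theta_0$ symmetric. The quantities $|X'-\hat X|$, $|\alpha|$, $|\beta|$, $|\Theta-I\otimes e_0|$ and $L(U,V)$ are at most $\epsilon$. Set $E_l=\sqrt N\,\Theta_0^{-1}\Theta_l$. By \eqref{rankD},
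\begin{equation}\label{criterion}
 E\in\bar\cD,\qquad\text{and}\qquad T\in\cS_R\iff E\in\cD .
\end{equation}

\subsection{Localization at the scale $N^{-1/2}$}

Write $X'-\hat X=\delta+\delta'$ as in Lemma~\ref{lem:signal}(d), and put
\[
 \chi=\delta+\begin{pmatrix}0&\alpha\Theta V^\T\\ U\Theta\beta^\T&0\end{pmatrix},\qquad
 \varrho=\delta'+\begin{pmatrix}\alpha\Theta\beta^\T&0\\0&0\end{pmatrix}.
\]
Then $T-\hat X=U\Theta V^\T+\chi+\varrho$, and $\chi$ vanishes on the lower right block. Hence
\begin{equation}\label{expand}
 F(T)=\big[2\ip{U^\T\Gamma^{22}V}{\Theta}-|\Theta|^2\big]+\big[2\ip\Gamma\chi-|\chi|^2\big]
 +\big[2\ip{\Gamma-U\Theta V^\T-\chi}{\varrho}-|\varrho|^2\big].
\end{equation}
We bound the three brackets in reverse order.

\emph{Third bracket.} The subspaces $\operatorname{span}(y_i\otimes a_i)$ and $\R^r\otimes e_0$ meet only at zero, because the $y_i$ are independent and no $a_i$ is parallel to $e_0$. They therefore make a fixed positive angle. Each row of $\chi^{21}$ is a sum of two vectors, lying in subspaces within $\epsilon$ of these two. The same argument applies to the columns of $\chi^{12}$, and $\chi^{11}=\delta^{11}$. It follows that
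\begin{equation}\label{angle}
 |\alpha|+|\beta|+|\delta|\le C|\chi| .
\end{equation}
Since $|\Gamma^{11}|\le\epsilon$ and $|\delta'|\le C|\delta|^2/\lambda$, the third bracket is at most $\epsilon|\chi|^2$.

\emph{Second bracket.} By Lemma~\ref{lem:signal}(c), $\Gamma^{21}$ is orthogonal to both $\delta^{21}$ and $UU^\T\delta^{21}$, and $\ip{\Gamma^{11}}{\delta^{11}}=0$. Treating $\Gamma^{12}$ in the same way,
\begin{equation}\label{cross}
 \ip\Gamma\chi=\ip{U^\T\Gamma^{21}}{U^\T\chi^{21}}+\ip{\Gamma^{12}V}{\chi^{12}V}.
\end{equation}
Lemmas~\ref{lem:signal}(b) and~\ref{lem:edge}(a) give $|U^\T\Gamma^{21}|^2+|\Gamma^{12}V|^2\le\kappa^2Q_g+\epsilon L+O_P(1/N)$, where $Q_g$ is the sum of the last two terms of $Q$. So the second bracket is at most $\kappa Q_g-(1-\kappa)|\chi|^2+\epsilon L+O_P(1/N)$.

\emph{First bracket.} The diffuse part of $\Gamma^{22}$ contributes at most $\epsilon L+O_P(1/N)$. The slices $l\ge1$ contribute at most $\kappa(Q-Q_g)-(1-\kappa)\sum_{l\ge1}|\Theta_l|^2$.

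For slice $0$, let $H$ be the symmetric part of $U^\T G_0V$. Then $s_1I-H$ is positive semidefinite, with trace $L/2+O_P(N^{-2/3})$ by \eqref{gaps}. Hence $|H-I|\le L/2+O_P(N^{-2/3})$. As $\Theta_0$ is symmetric,
\begin{equation}\label{slice0}
 2\ip{U^\T G_0V}{\Theta_0}-|\Theta_0|^2=\gamma-L-|\Theta_0-I|^2+2\ip{H-I}{\Theta_0-I}.
\end{equation}
This is at most $\gamma-(1-\epsilon)L-\frac12|\Theta_0-I|^2+o_P(1/N)$.

Adding the three bounds,
\[
 F(T)\le\gamma-(1-\epsilon)L+\kappa Q-c\big(|\Theta-I\otimes e_0|^2+|\chi|^2\big)+O_P(1/N).
\]
Apply Lemma~\ref{lem:edge}(a) with $\kappa(1+\eta)<1$, and compare with \eqref{lower}. Together with \eqref{angle}, this yields
\begin{equation}\label{fine}
 L+|\Theta-I\otimes e_0|^2+|\alpha|^2+|\beta|^2+|\delta|^2=O_P(1/N).
\end{equation}

\subsection{Convergence of the core}

Rotate $U$ and $V$ together as in Lemma~\ref{lem:edge}(b), and transform $\alpha,\beta,\Theta$ accordingly. This preserves \eqref{criterion}, \eqref{fine} and the symmetry of $\Theta_0$. Write $\tau E=(\tau_lE_l)_l$, and take the frames $U',V'$ given by that lemma for $D'=\tau E^\star$. Define $T'\in\bar\cS_R$ by \eqref{param} with the same $X',\alpha,\beta,\Theta_0$, with the frames $U',V'$, and with $\Theta_l'=\Theta_0E_l^\star/\sqrt N$.

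We compare \eqref{expand} for $T$ and $T'$.
\begin{itemize}
\item The tensor $\chi$ and the vectors $Z^\T h$ are $O_P(N^{-1/2})$, and they change by $o_P(N^{-1/2})$. By \eqref{cross}, the second bracket changes by $o_P(1/N)$. So does the diffuse part of the first.
\item The tensor $\varrho$ is $O_P(1/N)$ and changes by $o_P(1/N)$, while $U\Theta V^\T$ changes by $o_P(1)$. So the third bracket changes by $o_P(1/N)$.
\item The last term of \eqref{slice0} is $o_P(1/N)$ for both tensors.
\end{itemize}
What remains is $-L$ and the slices $l\ge1$. Since
\[
 \sum_l2\tau_l\ip{K_l+D_l}{E_l}-|E|^2-|D|^2=f(E)-|D-\tau E|^2 ,
\]
Lemma~\ref{lem:edge}(b) gives
\[
 N\big(F(T)-F(T')\big)\le f(E)-f(E^\star)-|D-\tau E|^2+o_P(1).
\]
By \eqref{nearopt}, the left side is at least $-o_P(1)$. The function $f$ tends to $-\infty$ at infinity, has a unique maximizer on $\bar\cD$, and has a law that does not depend on $N$. We conclude that
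\begin{equation}\label{limit}
 E=E^\star+o_P(1),\qquad D=\tau E^\star+o_P(1).
\end{equation}

\subsection{Deciding whether the core is diagonalizable}

The convergence \eqref{limit} does not finish the proof, since $E$ could lie in $\cD$ while $E^\star$ does not. We now use the exact optimality of $T$.

In \eqref{param}, replace $E$ by any $E'\in\bar\cD$ and keep everything else fixed. The criterion \eqref{LS} is a quadratic polynomial in $E'$. By \eqref{fine} and \eqref{Jerr}, $N$ times this polynomial has Hessian $2I+o_P(1)$. Its gradient at $E$ is $-2\nu$, where
\[
 \nu_l=\sqrt N\,\Theta_0\binom\alpha U^{\!\T}(Y_l-T_l)\binom\beta V+o_P(1)=\tau_l(K_l+D_l)-E_l+o_P(1).
\]
Optimality thus gives $2\ip\nu{E'-E}\le(1+\theta)|E'-E|^2$ for all $E'\in\bar\cD$, with $\theta=o_P(1)$. This says that $E$ is \emph{exactly} a nearest point of $\bar\cD$ to $z_N=E+\nu/(1+\theta)$. By \eqref{limit},
\[
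 z_N=z+o_P(1),\qquad z=\tau K+\tau^2E^\star .
\]
Moreover $E^\star$ is a nearest point to $z$. Indeed it maximizes $f(E')-|\tau(E'-E^\star)|^2$, which equals $-|E'-z|^2$ up to a constant.

Let $\mathcal O_+$ be the interior of the set of tuples all of whose nearest points in $\bar\cD$ lie in $\cD$. Let $\mathcal O_-$ be the interior of the set for which none does. Both sets are semialgebraic, so their boundaries are null. Since nearest points are almost everywhere unique, $\mathcal O_+\cup\mathcal O_-$ has full measure.

It remains to see that $z$ avoids null sets. For two values $K,K'$, adding the two optimality inequalities gives $\ip{\tau(K-K')}{E^\star-E^{\star\prime}}\ge0$. Therefore
\[
 |K-K'|^2\le\ip{K-K'}{\tau^{-1}(z-z')} .
\]
So $K$ is a Lipschitz function of $z$, and the preimage of a null set under $K\mapsto z$ is null.

Thus $z\in\mathcal O_+\cup\mathcal O_-$ almost surely. The law of $z$ does not depend on $N$, so with high probability $z_N$ lies in the same open set as $z$. Then $E\in\cD$ if and only if $E^\star\in\cD$. By \eqref{criterion}, Theorem~\ref{thm:main} is proved. \qed

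\subsection{Proof of Proposition~\ref{prp:values} and Corollary~\ref{cor:net}}

We work with the nearest point $E\in\bar\cD$ to the tuple \eqref{tuple}.

\emph{Part (a).} For $q=1$, the set $\bar\cD$ consists of the matrices with real spectrum. Suppose $E=B\Lambda B^{-1}$ with $\Lambda$ diagonal. Then $E+tBe_ie_j^\T B^{-1}\in\bar\cD$ for all $i,j$ and all real $t$. These directions span all matrices, so $E=w_1K_1$. This is the mechanism behind the nonexistence results of Stegeman (2006) and de Silva and Lim (2008). Hence $\pi_k$ is the probability that $K_1$ has only real eigenvalues, which is $2^{-k(k-1)/4}$ by Edelman (1997).

\emph{Part (b).} For $k=2$, the tuples in $\bar\cD$ are $(t_lI+b_lB)_l$, where $B$ is traceless, $|B|=1$ and $\det B\le0$. If $b\ne0$, such a tuple lies in $\cD$ exactly when $\det B<0$. The optimal $B$ maximizes $\sum_lw_l^2\ip{K_l}B^2$ under the constraint $\det B\le0$.

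On the unit sphere of traceless matrices, the only local maxima of this form are its two top eigenvectors $\pm B_*$. So the optimum is in $\cD$ exactly when $\det B_*<0$. By isotropy, $\pm B_*$ is uniform on this two-dimensional sphere, so its antisymmetric coordinate $t$ is uniform on $[-1,1]$. Since $\det B_*=t^2-1/2$, the probability is $1/\sqrt2$.

\emph{Part (c).} The case $k=1$ is clear. Let $k\ge2$. The tuple \eqref{tuple} has full support, so it suffices to find an open set of each kind. Near a point of $\cD$ whose first matrix has simple spectrum, every point of $\bar\cD$ lies in $\cD$. Hence $\pi_k>0$.

Next choose $A_1$ with a nonreal eigenvalue, so close to a $k\times k$ Jordan block that all its nearest matrices with real spectrum are nonderogatory. Suppose that tuples $A^{(j)}\to(A_1,0,\dots,0)$ had nearest points $E^{(j)}\in\cD$. Along a subsequence, $E^{(j)}\to(E_1,0,\dots,0)$ with $E_1$ nonderogatory. For large $j$, the matrix $E_1^{(j)}$ then has simple real spectrum. The other $E_l^{(j)}$ are polynomials in $E_1^{(j)}$ of degree less than $k$, with coefficients tending to zero.

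We may vary $E_1^{(j)}$ freely, keeping these polynomials fixed, and remain in $\cD$. The first-order condition gives $A_1^{(j)}-E_1^{(j)}\to0$. So $A_1=E_1$ has real spectrum, a contradiction. Hence $\pi_k<1$. \qed

\medskip
For the corollary, let $S$ be the empirical second moment matrix of the vectors $\xi\otimes\xi'$. Project the label noise onto the range of the design, and rescale the weight tensor by $\sqrt{n/N}$. Up to constants, the loss becomes \eqref{LS} with $\lambda=\sqrt{n/N}$, with $J=S^{1/2}$ acting on each slice, and with $W$ as in Section~\ref{sec:model} and independent of $S$. Finally $\mathbb E|S-I|^2\le CN^4/n=o(N^{-2})$, so Theorem~\ref{thm:main} applies. \qed

\appendix

\section{Proof of Lemmas~\ref{lem:global} and~\ref{lem:edge}}\label{app:edge}

\subsection{The global bound}

Fix matrices with $\sum_{l=0}^q|\Theta_l|^2+m_1|B_1|^2+m_2|B_2|^2=1$. Let $H$ be the symmetric matrix of the quadratic form
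\[
 (U,V,t)\longmapsto2\sum_l\ip{\Theta_l}{U^\T G_lV}+2t\ip{B_1}{U^\T g_1}+2t\ip{B_2}{V^\T g_2}.
\]
Apply \eqref{free} with $\Lambda$ equal to $\sqrt k/m_1$, $\sqrt k/m_2$ and $\sqrt N$ times the identity on the three blocks. For $w=(U,V,1)$, where $U,V$ are frames, we have $w^\T\Lambda^{-1}w=\sqrt k+o(1)$ and
\[
 w^\T\,\mathbb E[H\Lambda H]\,w=\sum_{s=1}^2\frac{\sqrt k}{m_s}\,\frac{n_s}N\big(|\Theta|^2+|B_s|^2\big)+o(1)=\sqrt k+o(1).
\]
So $w^\T Hw\le2\sqrt k+o_P(1)$ uniformly over frames. A finite net over $(\Theta,B_1,B_2)$ and duality prove Lemma~\ref{lem:global}.

\subsection{The resolvent at the edge}

Let $\mathbf G=\left(\begin{smallmatrix}0&G_0\\G_0^\T&0\end{smallmatrix}\right)$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and eigenvectors $\phi_j$. The weights $\omega_j=|Z^\T\phi_j|^2$ lie in $[0,2]$ and sum to $2k$. Since $L=\sum_{j\le k}\mu_j(2-\omega_j)-\sum_{j>k}\mu_j\omega_j$,
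\begin{equation}\label{sandwich}
 \sum_{j>k}(s_k-\mu_j)\omega_j\le L\le\sum_{j>k}(s_1-\mu_j)\omega_j .
\end{equation}
For $M\ge k$, let $U_M,V_M$ hold the top $M$ singular vectors of $G_0$. The projector $P_M=\diag(U_MU_M^\T,V_MV_M^\T)$ commutes with $\mathbf G$. Define $\Omega_M$ as $(s_k-\mathbf G)^{-1/2}$ on the range of $I-P_M$, and as zero on the range of $P_M$. Then $\|\Omega_M\|^2=(s_k-s_{M+1})^{-1}$, and \eqref{sandwich} gives
\begin{equation}\label{ellipse}
 (I-P_M)Z=\Omega_M\zeta\qquad\text{with }P_M\zeta=0,\quad|\zeta|^2\le L .
\end{equation}

The trace of the $i$-th diagonal block of $\Omega_M^2$ is $\tr_i\Omega_M^2=\sum_{M<j\le n_i}s_k/(s_k^2-s_j^2)$, where $s_j=0$ beyond the rank of $G_0$. By \eqref{gaps},
\begin{equation}\label{ui}
 N^{-1}|\Omega_kP_M|^2\le C(M/N)^{1/3}+o_P(1)
\end{equation}
uniformly in $M$. This is the uniform integrability needed to apply the Marchenko--Pastur law at the edge. For $x>1$, the limits $\psi_i(x)$ of $N^{-1}\tr_i(x-\mathbf G)^{-1}$ satisfy $\psi_1(x-\psi_2)=m_1^2$ and $\psi_2(x-\psi_1)=m_2^2$. At $x=1$ the only solution is $\psi_i=m_i$. Hence
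\begin{equation}\label{traces}
 N^{-1}\tr_i\Omega_M^2=m_i+O\big((M/N)^{1/3}\big)+o_P(1).
\end{equation}

Next let $A$ be a matrix depending only on $G_0,\dots,G_q$. For diffuse $h$ we have $|Ah|\le C\sum_{w,g}(4p)^{-|w|}|Awg|$. For each $g$ there are $p^j$ products of length $j$, each of norm at most $2^j$. So, given the $G_l$, this series has mean at most $C|A|/\sqrt N$, and it is $C\|A\|/\sqrt N$-Lipschitz in $\sqrt N(g_1,g_2)$. Therefore
\begin{equation}\label{diffuse}
 \sup_h|Ah|\le C|A|/\sqrt N+O_P\big(\|A\|/\sqrt N\big).
\end{equation}
By \eqref{ellipse}, $|Z^\T h|\le\sqrt2\,|P_kh|+\sqrt L\,|\Omega_kh|$. Taking $A=P_k$ and $A=\Omega_k$ proves the second bound of Lemma~\ref{lem:edge}(a).

\subsection{The exchange rate}

Let $H_M$ be block diagonal, with blocks $[G_1V_M,\dots,G_qV_M,g_1]$ and $[G_1^\T U_M,\dots,G_q^\T U_M,g_2]$. Given $G_0$, the two blocks of $(I-P_M)H_M$ are independent Gaussian matrices. Put
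\[
 M'=M+\log^2N,\qquad \rho_M=\|\Omega_M\|\sqrt{M'/N}+(M/N)^{1/3},
\]
and consider values of $M$ with $\rho_M\le1$. With conditional probability at least $1-Ce^{-c\log^2N}$, for all $\xi=(\xi_1,\xi_2)$ and all $l\ge1$,
\begin{gather}
 \big||\Omega_MH_M\xi|^2-m_1|\xi_1|^2-m_2|\xi_2|^2\big|\le\big(C\rho_M+o_P(1)\big)|\xi|^2,\label{iso}\\
 \Big\|\Omega_M\big(\begin{smallmatrix}0&G_l\\0&0\end{smallmatrix}\big)\Omega_M\Big\|\le C\|\Omega_M\|,\qquad
 \|P_MH_M\|\le C\sqrt{M'/N}.\label{chevet}
\end{gather}
Indeed, \eqref{iso} follows from \eqref{traces}, the Hanson--Wright inequality with $|\Omega_M^2|\le C\sqrt N\|\Omega_M\|$, and a net in dimension $O(M)$. The bounds \eqref{chevet} follow from Chevet's inequality and Gaussian concentration.

The number $\sqrt Q$ is the maximum of
\[
 \sum_{l\ge1}\ip{E_l}{U^\T G_lV}+\ip{B_1}{U^\T g_1}+\ip{B_2}{V^\T g_2}
 \qquad\text{over }|E|^2+m_1|B_1|^2+m_2|B_2|^2=1 .
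\]
Insert $Z=P_MZ+\Omega_M\zeta$ and sort the terms by their degree in $\zeta$.
\begin{itemize}
\item The terms of degree zero are at most $C\|P_MH_M\|$.
\item The terms of degree two are at most $C\|\Omega_M\|L$, by \eqref{chevet}.
\item The terms of degree one equal $\ip{\zeta}{\Omega_MH_M\xi}$. Here $\xi_1$ stacks the matrices $V_M^\T VE_l^\T$ and $B_1^\T$, and $\xi_2$ stacks $U_M^\T UE_l$ and $B_2^\T$. Since $m_1+m_2=1$, we have $m_1|\xi_1|^2+m_2|\xi_2|^2\le1$.
\end{itemize}
Applying \eqref{iso} to each column of $\xi$,
\begin{equation}\label{Qbound}
 \sqrt Q\le\big(1+C\rho_M+o_P(1)\big)\sqrt L+C\|\Omega_M\|L+C\|P_MH_M\| .
\end{equation}

If $L\le N^{-3/4}$, take $M=k$. By \eqref{gaps}, $\|\Omega_k\|\le N^{0.35}$, so $\rho_k\to0$ and $\|\Omega_k\|\sqrt L\to0$. Also $\|P_kH_k\|=O_P(N^{-1/2})$.

Otherwise choose a dyadic $t$ with $t/2<\sqrt L\le t$, and take $M=\lceil Nt^{5/2}\rceil\ge N^{1/16}$. There are $O(\log N)$ such values. By \eqref{gaps}, $\|\Omega_M\|\le Ct^{-5/6}$. So $\rho_M\le Ct^{5/12}$, and the last two terms of \eqref{Qbound} are at most $Ct^{7/6}$. Taking $\epsilon_0$ small proves the first bound of Lemma~\ref{lem:edge}(a).

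\subsection{Realizing a prescribed displacement}

Let $L=O_P(1/N)$. By \eqref{sandwich} and \eqref{gaps}, $\sum_{j>k}\omega_j\to0$. The vectors $\phi_1,\dots,\phi_k$ are the columns of $\binom{U_\circ}{V_\circ}/\sqrt2$, which gives the first claim of Lemma~\ref{lem:edge}(b).

Define the linear map $\mathcal B\binom AB=(A^\T G_lV_\circ+U_\circ^\T G_lB)_{l\ge1}$. The expansion above with $M=k$ shows that
\begin{equation}\label{linear}
 D=\sqrt N\,\mathcal B\big((I-P_k)Z\big)+o_P(1).
\end{equation}
Now take $M=\lceil N^{0.9}\rceil$, so that $\|\Omega_M\|^2\le CN^{1/15}$ and $\rho_M\to0$.

The part $(P_M-P_k)Z$ is negligible. By \eqref{ellipse} it equals $\Omega_kP_M$ applied to a matrix of norm at most $\sqrt L$. By \eqref{ui}, $|\Omega_kP_MH_k|=o_P(1)$, and by \eqref{diffuse}, $\sup_h|\Omega_kP_Mh|=o_P(1)$. So this part contributes $o_P(1)$ to \eqref{linear} and $o_P(N^{-1/2})$ to $Z^\T h$.

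Let $\zeta$ be as in \eqref{ellipse} for this $M$, and let $\mathcal A=\mathcal B\Omega_M$. Then $\sqrt N\mathcal A\zeta=D+o_P(1)$. By \eqref{iso} and $m_1+m_2=1$, we have $\mathcal A\mathcal A^*=I+o_P(1)$. Set $\zeta'=\zeta+N^{-1/2}\mathcal A^*(D'-D)$. It satisfies
\[
 \sqrt N\mathcal A\zeta'=D'+o_P(1),\qquad N|\zeta'|^2\le NL-|D|^2+|D'|^2+o_P(1).
\]
Write $\binom AB=\Omega_M\zeta'$, and define the frames
\[
 U'=U_\circ(I-A^\T A)^{1/2}+A,\qquad V'=V_\circ(I-B^\T B)^{1/2}+B .
\]
We have $|A|^2+|B|^2=O_P(N^{-14/15})$ and $(s_1-s_k)\|\Omega_M\|^2\to0$. The upper bound in \eqref{sandwich} therefore gives
\[
 L(U',V')\le(1+o_P(1))|\zeta'|^2+C(|A|^4+|B|^4)=|\zeta'|^2+o_P(1/N).
\]
Formula \eqref{linear} applies to $U',V'$ and gives the claimed value of $U'^\T G_lV'$.

Finally we compare $Z'^\T h$ with $Z^\T h$. The change in $P_kZ$ contributes $o_P(N^{-1/2})$, since $|P_kh|=O_P(N^{-1/2})$. The change $\Omega_M(\zeta'-\zeta)$ is a combination, with coefficients $O_P(N^{-1/2})$, of boundedly many matrices that depend only on the $G_l$ and have norm $O_P(N^{1/30})$. By \eqref{diffuse}, it also contributes $o_P(N^{-1/2})$. \qed

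\section{Proof of Lemma~\ref{lem:signal}}\label{app:signal}

\emph{Local structure.} Let $T\in\cS_r$ with $|T-X|\le c\lambda$, and take $b,b'$ as in Section~\ref{sec:split}. The matrix $(T^{11}\cdot b)^{-1}(T^{11}\cdot b')$ has simple eigenvalues, with spectral projectors $\Pi_i$. The $i$-th rank-one term of $T$ has slices
\[
 \binom{T^{11}\cdot b}{T^{21}\cdot b}\,\Pi_i\,(T^{11}\cdot b)^{-1}\big(T_l^{11},\,T_l^{12}\big),
\]
as one checks by substitution. This is a smooth function of $T$. So near $X$ the set $\cS_r$ is closed, and it is a smooth manifold.

The signal and any two points of $\cS_r$ lie in a common space of size $3r\times3r\times p$. After division by $\lambda$, all constants are therefore those of a fixed manifold. This proves (d). A nearest point $\hat X\in\bar\cS_r$ to $Y$ satisfies $|\hat X-X|^2\le2\ip W{\hat X-X}\le C|\hat X-X|$, so it lies on this manifold. Part (c) is its first-order condition.

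\emph{The fitted subspaces.} Write $\hat X=\binom I{B_1}\Xi\binom I{B_2}^{\!\T}$, where $|\Xi-X^\circ|\le C$ and $\|B_s\|\le C/\lambda$. The lower rows of the stationarity equation $\sum_l(Y_l-\hat X_l)\hat X_l^\T=0$ read
\[
 B_1\sum_l\Xi_l(I+B_2^\T B_2)\Xi_l^\T=\sum_l\tau_l(g_{1,l}+G_lB_2)\Xi_l^\T .
\]
The sum on the left is at least $c\lambda^2I$. So $\lambda B_1=\sum_l(g_{1,l}+G_lB_2)\Psi_l$ with $\|\Psi_l\|\le C$, and symmetrically for $B_2$. For large $\lambda$, iterating these two equations gives a convergent series, which shows that the columns of $\lambda B_1$ and $\lambda B_2$ are diffuse. Bounded linear combinations of diffuse vectors are diffuse, as are their images under $G_l$ or $G_l^\T$.

\emph{Change of basis.} In mode $s$, use the orthonormal basis formed by the columns of
\[
 \binom I{B_s}(I+B_s^\T B_s)^{-1/2}\qquad\text{and}\qquad\binom{-B_s^\T}{I}(I+B_sB_s^\T)^{-1/2}.
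\]
The first normalizing factor is $I+O(\lambda^{-2})$, and the second is $I+B_s\,O(1)\,B_s^\T$. Apart from these factors, the new blocks of $Y_l$ are
\begin{align*}
 Y^{11}_l&=X_l^\circ+W_l^{11}+O(1/\lambda),\\
 Y^{21}_l&=W^{21}_l-B_1(X^\circ_l+W^{11}_l)+W^{22}_lB_2-B_1W^{12}_lB_2,\\
 Y^{22}_l&=W^{22}_l-B_1W^{12}_l-W^{21}_lB_2^\T+B_1(X^\circ_l+W^{11}_l)B_2^\T .
\end{align*}
Since $\hat X^\circ$ is a best rank-$r$ approximation of $Y^{11}$, we get $|\Gamma^{11}|\le|Y^{11}-X^\circ|\le C/\lambda+o_P(1)$. The last line gives the rest of (a).

The middle line gives $\Gamma_l^{21}=\tau_lg_{1,l}-B_1\hat X_l^\circ+\lambda^{-1}\Phi_l$, where $\Phi_l$ has diffuse columns. By (c), the matrix $[\Gamma_0^{21},\dots,\Gamma_q^{21}]$ is unchanged when multiplied on the right by the orthogonal projector onto the kernel of $[\hat X_0^\circ,\dots,\hat X_q^\circ]$. This projector removes the term $B_1\hat X^\circ$, and (b) follows. \qed

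\section{Random matrix tools}\label{app:tools}

\subsection{The edge of a Wishart matrix}

For fixed $j$, the vector $N^{2/3}(s_1-1,\dots,s_j-1)$ converges in law to a vector with almost surely distinct entries (Ram\'irez, Rider and Vir\'ag, 2011). For each $a>0$, with high probability, $|s_j^2-\gamma_j|\le N^{a-2/3}j^{-1/3}$ for all $j\le\min(n_1,n_2)/2$ (Bloemendal et al., 2014). Here $\gamma_j$ is the $j$-th Marchenko--Pastur quantile, whose distance to the upper edge is of order $(j/N)^{2/3}$. Consequently, with high probability,
\begin{equation}\label{gaps}
 s_1,\dots,s_k=1+O_P(N^{-2/3}),\quad s_k-s_{k+1}\ge N^{-0.7},\quad s_k-s_j\ge c(j/N)^{2/3}\ \text{ for }j\ge N^{0.05}.
\end{equation}

\subsection{A one-sided bound for Gaussian matrices}

Let $H$ be a centered symmetric Gaussian matrix of dimension $O(N)$. Suppose that $\|\mathbb EH^2\|=O(1)$ and that the covariance matrix of its entries has norm $O(1/N)$. Then, for every deterministic $\Lambda\succ0$,
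\begin{equation}\label{free}
 H\preceq\Lambda^{-1}+\mathbb E[H\Lambda H]+o_P(1)\,I .
\end{equation}
Indeed, for any deterministic symmetric $A$, the spectrum of $A+H$ lies within $O_P(N^{-1/4}\log^{3/4}N)$ of that of its free model (Bandeira, Boedihardjo and van Handel, 2023). The top of the free spectrum is at most $\lambda_{\max}(A+\Lambda^{-1}+\mathbb E[H\Lambda H])$ (Lehner, 1999). Take $A=-\Lambda^{-1}-\mathbb E[H\Lambda H]$.

\subsection{Classical inequalities}

For a standard Gaussian vector $x$, the Hanson--Wright inequality states that $|x^\T Ax-\tr A|\le C(|A|\sqrt t+\|A\|t)$ with probability at least $1-2e^{-t}$. For a standard Gaussian matrix $G$, Chevet's inequality gives $\mathbb E\|AGB\|\le C(\|A\||B|+|A|\|B\|)$. See Vershynin (2018) for both.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item A.~S. Bandeira, M.~T. Boedihardjo and R. van Handel (2023). Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234.
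\item G. Bergqvist and P.~J. Forrester (2011). Rank probabilities for real random $N\times N\times2$ tensors. \emph{Electron. Commun. Probab.} 16.
\item A. Bloemendal, L. Erd\H{o}s, A. Knowles, H.-T. Yau and J. Yin (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. \emph{Electron. J. Probab.} 19.
\item V. de Silva and L.-H. Lim (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. \emph{SIAM J. Matrix Anal. Appl.} 30.
\item A. Edelman (1997). The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law. \emph{J. Multivariate Anal.} 60.
\item E. Evert and L. De Lathauwer (2022). Guarantees for existence of a best canonical polyadic approximation of a noisy low-rank tensor. \emph{SIAM J. Matrix Anal. Appl.} 43.
\item J.~H. de M. Goulart, R. Couillet and P. Comon (2022). A random matrix perspective on random tensors. \emph{J. Mach. Learn. Res.} 23.
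\item J.~B. Kruskal, R.~A. Harshman and M.~E. Lundy (1989). How 3-MFA data can cause degenerate PARAFAC solutions, among other relationships. In \emph{Multiway Data Analysis}, North-Holland.
\item Q.-T. Le, E. Riccietti and R. Gribonval (2023). Does a sparse ReLU network training problem always admit an optimum? \emph{NeurIPS}.
\item H. Lebeau, F. Chatelain and R. Couillet (2025). A random matrix approach to low-multilinear-rank tensor approximation. \emph{J. Mach. Learn. Res.} 26.
\item F. Lehner (1999). Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121.
\item S.~E. Leurgans, R.~T. Ross and R.~B. Abel (1993). A decomposition for three-way arrays. \emph{SIAM J. Matrix Anal. Appl.} 14.
\item L.-H. Lim, M. Micha{\l}ek and Y. Qi (2022). Best $k$-layer neural network approximations. \emph{Constr. Approx.} 55.
\item F. Martinelli, A. van Meegen, B. \c{S}im\c{s}ek, W. Gerstner and J. Brea (2025). Flat channels to infinity in neural loss landscapes. \emph{NeurIPS}.
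\item P. Petersen, M. Raslan and F. Voigtlaender (2021). Topological properties of the set of functions generated by neural networks of fixed size. \emph{Found. Comput. Math.} 21.
\item Y. Qi and A. Decurninge (2025). Statistical limits in random tensors with multiple correlated spikes. arXiv:2503.03356.
\item Y. Qi, M. Micha{\l}ek and L.-H. Lim (2020). Complex best $r$-term approximations almost always exist in finite dimensions. \emph{Appl. Comput. Harmon. Anal.} 49.
\item J. Ram\'irez, B. Rider and B. Vir\'ag (2011). Beta ensembles, stochastic Airy spectrum, and a diffusion. \emph{J. Amer. Math. Soc.} 24.
\item M.~E.~A. Seddik, M. Guillaud and R. Couillet (2024). When random tensors meet random matrices. \emph{Ann. Appl. Probab.} 34.
\item A. Stegeman (2006). Degeneracy in Candecomp/Parafac explained for $p\times p\times2$ arrays of rank $p+1$ or higher. \emph{Psychometrika} 71.
\item A. Stegeman (2008). Low-rank approximation of generic $p\times q\times2$ arrays and diverging components in the Candecomp/Parafac model. \emph{SIAM J. Matrix Anal. Appl.} 30.
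\item R. Vershynin (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{list}

\end{document}
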